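\documentclass{article}
\usepackage{a4wide,amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\PP}{{\bf P}}
\newcommand{\EE}{{\bf E}}
\newcommand{\cW}{{\cal W}}
\newcommand{\cF}{{\cal F}}

\begin{document}

\title{Almost all dominance tests approximate the Wilcoxon test\\
for large samples of comparable size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine what a typical monotone two-sample rank test (dominance test) looks like when the total sample size $N$ is large and the two sample sizes are comparable. At any fixed level $\alpha\in(0,1/2]$, all but a doubly exponentially small fraction of these tests agree with the Wilcoxon test outside an event of null probability $O(N^{-3/4})$. Between any two consecutive natural significance levels of the Wilcoxon test in a fixed range $[\alpha_0,1/2]$, we give an explicit level at which the agreement, apart from the decision at the critical value, is closer than every power of $1/N$. In the same regime, we find the logarithm of the number of order ideals in Young's lattice $L(m,n)$ with a relative error smaller than every power of $1/N$.
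\end{abstract}

\section{Introduction}

Suppose that two independent samples $X_1,\ldots,X_m$ and $Y_1,\ldots,Y_n$ have continuous distribution functions $F$ and $G$, and put $N=m+n$. We test $F=G$ against the alternative that the $X$'s tend to be smaller. A nonrandomized rank test is a {\bf dominance test} if exchanging the ranks of an $X$ and a smaller $Y$ never turns rejection into acceptance. The one-sided Smirnov test has this property. So does the {\bf Wilcoxon test}, which rejects for large values of
\begin{equation}
U=\#\{(i,j): X_i<Y_j\}.
\end{equation}

Savage (1956) showed that most powerful rank (MPR) tests against monotone likelihood ratio alternatives can be taken to be dominance tests. Di Bucchianico and Loeb (1995) counted the dominance refinements of the Smirnov test. They also report the view of Narayana (1979) that dominance tests, in turn, approximate MPR tests well. This leads one to count the whole class, and to ask which MPR test, if any, its members approximate.

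We answer both questions for large samples with $m/n$ bounded away from $0$ and $\infty$. At a fixed level $\alpha\le 1/2$, almost every dominance test is asymptotically the Wilcoxon test. At certain explicit levels, spaced $O(N^{-3/2})$ apart, much more is true. There, the local power of almost every dominance test equals that of the randomized Wilcoxon test to all orders in $1/N$. The precise statements are in the theorem at the end of Section~3.

Counting dominance tests is Dedekind's problem for Young's lattice $L(m,n)$. Equivalently, one counts shifted families of $m$-subsets of an $N$-set (see Klivans and Reiner (2008)). If $r$ is the size of the middle layer, then the Sperner property (Stanley (1980)) and Dilworth's theorem place the answer between $2^r$ and $(mn+2)^r$.

More is known for products of chains. For the Boolean lattice, Kleitman (1969) found the logarithm of the answer asymptotically, and Korshunov (1981) and Sapozhenko (1989) found the asymptotics of the number itself. For the grid $[t]^d$, Falgas-Ravry, R\"aty and Tomon (2023) found the logarithm with relative error $O((\log d)^3/d)$. Jenssen, Park and Sarantis (2026) obtained precise asymptotics for $t=3$; see also the preprints arXiv:2612.37176 and arXiv:2612.40703. Work on grids draws on normalized matching flows and isoperimetric inequalities that come from the product structure, which $L(m,n)$ lacks. Moreover, its central layers differ in size by a relative amount of only $O(N^{-3})$. A first-order count therefore cannot locate the critical value of a typical test.

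Our proof has two parts. First, we couple the null distributions given $U=k$ and given $U=k+1$ by an exchange of adjacent ranks, with an error smaller than any power of $1/N$. The construction starts from the weights $i(N-i)$ of Proctor (1982), whose analogue on grids was used by Pohoata and Zakharov (2024), and corrects them repeatedly. Second, we convert this coupling into a count by an entropy argument that needs no isoperimetric inequality. Here we borrow the random revealing of coordinates from information theory (Ashikhmin, Kramer and ten Brink (2004), Montanari (2008)). The principle that defects of an ordered configuration pay for their own description comes from Sapozhenko (1989) and, in entropy form, Kahn (2001).

\section{Dominance tests}

This section translates the problem into the language of paths.

We record the ordered combined sample as a word in the letters $X$ and $Y$. Reading $X$ as a step east and $Y$ as a step north gives the {\bf Gnedenko path}. We write $\xi_i=1$ if the $i$th letter is $Y$, and $\xi_i=0$ otherwise. Under the null hypothesis, each of the $M=\binom{N}{n}$ paths has probability $1/M$, and $U$ has mean and variance
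$$\mu=mn/2,\qquad \sigma^2=mn(N+1)/12 .$$

An {\bf edge at $i$} leads from a path with $YX$ in positions $i,i+1$ up to the path in which these two letters are exchanged. It increases $U$ by one. A path {\bf dominates} those that can be reached from it along upward edges. The resulting partial order is $L(m,n)$. We identify a dominance test with its critical region $R$, which is any set of paths closed under upward edges. The test has {\bf level} $\alpha$ if $|R|\le\alpha M$.

The {\bf $k$th layer} is the set $\{U=k\}$. Its size $r_k$ satisfies $r_k=r_{mn-k}$. Let $\cW_k$ be the family of the $2^{r_k}$ sets $R$ with
$$\{U>k\}\subseteq R\subseteq\{U\ge k\}.$$
These are the Wilcoxon tests with an arbitrary rule at the critical value $k$, and all of them are dominance tests. The distance from $R$ to $\cW_k$ is the {\bf discrepancy}
$$\Delta_k(R)=|\{U>k\}\setminus R|+|\{U<k\}\cap R| .$$

Two small cases illustrate these notions. Here $D^+$ is the one-sided Smirnov statistic.
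\begin{itemize}
\item {\bf ($m=4$, $n=2$)} Layer 4 consists of $YXXXXY$, $XYXXYX$ and $XXYYXX$. The region $D^+\ge 1/2$ consists of the first and the last of these, together with all paths with $U>4$. It belongs to $\cW_4$.
\item {\bf ($m=n=4$)} The region $D^+\ge1/2$ contains $XXYYYYXX$, where $U=8$, but not $XYXYXYXY$, where $U=10$. It belongs to no $\cW_k$.
\end{itemize}

From now on, $A\ge2$ and the integer $K\ge 2$ are arbitrary but fixed, $1/A\le m/n\le A$, and $N$ is large. Thus $\sigma$ is of order $N^{3/2}$, and $M$ is exponential in $N$. Constants $C$ and implied constants depend only on fixed parameters. A property holds for {\bf almost all} members of a family if the fraction of exceptions is at most $\exp(-M/N^{C})$ for some constant $C$. Logarithms are natural, and $h(q)=-q\log q-(1-q)\log(1-q)$.

\section{Main Results}

Lemmas~\ref{correct} and~\ref{couple} construct the coupling of consecutive layers. Lemmas~\ref{labels} and~\ref{free} use it to compare all dominance tests with the families $\cW_k$. The theorem follows from this comparison.

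For Lemma~\ref{correct}, we let $\xi_1,\ldots,\xi_N$ be independent Bernoulli variables with mean $n/N$. Put $s^2=mn/N^2$ and $\eta_i=(\xi_i-n/N)/s$. The monomials $\eta_S=\prod_{i\in S}\eta_i$ form an orthonormal basis, and $\|\cdot\|$ denotes the $L^2$ norm. If $t$ is a multilinear polynomial and $t^{(j)}$ is the sum of its terms containing $\eta_j$, we put
$$\|t\|_*=\sqrt N\,\max_j\|t^{(j)}\|\le\sqrt N\,\|t\|.$$

A {\bf weighting} is a sequence $f=(f_1,\ldots,f_{N-1})$ of polynomials such that $f_i$ involves neither $\eta_i$ nor $\eta_{i+1}$. It gives an edge at $i$ the common value of $f_i$ at its two ends. It is a {\bf circulation} if $\sum_i f_i(\eta_i-\eta_{i+1})=0$. Up to a constant factor, the total weight of the edges meeting a path is
$$Tf=\frac1{2s^2}\sum_i f_i\,(\xi_i-\xi_{i+1})^2=\sum_i f_i\,(1+\chi_i),$$
where $\chi_i$ is a combination of $\eta_i$, $\eta_{i+1}$ and $\eta_i\eta_{i+1}$ with bounded coefficients. Finally, let
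$$c_i=\frac{6i(N-i)}{N^3-N},\qquad e(i)=\frac{2i-N-1}{2N},\qquad
Z_0=\frac1{\sqrt N}\sum_i\eta_i,\qquad Z_1=\frac1{\sqrt N}\sum_i e(i)\eta_i .$$
Note that $\sum_i c_i=1$, $c_0=c_N=0$, $c_i=O(N^{-1})$ and $c_i-c_{i-1}=O(N^{-2})$.

\begin{lem}\label{correct}
Fix $d\ge1$, and let $t$ be a homogeneous multilinear polynomial of degree $d$. There are a circulation $f$ of degree $d$ and a polynomial $\pi$ of degree at most $d$, with coefficients $O(\|t\|)$, such that
$$\|t-Tf-\pi(Z_0,Z_1)\|\le CN^{-1/2}\|t\|,\qquad \|f_i\|\le Cc_i\|t\|_*\quad(1\le i<N).$$
\end{lem}

{\em Proof}: We construct a flow without sources or sinks on a grid, and then transfer it to subsets of $[N]=\{1,\ldots,N\}$.

{\bf 1.} Write $t=\sum_{x\in[N]^d}t(x)\eta_{x_1}\cdots\eta_{x_d}$, where $t(x)$ is symmetric and vanishes if two coordinates coincide. The Euclidean norm $|t|$ of this array is at most $\|t\|$. Let $P_a$ be the orthogonal projection onto arrays that are affine in $x_a$. As an operator in that variable, it has matrix entries of absolute value at most $4/N$. Put
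$$\bar t=P_d\cdots P_1t,\qquad t_a=(1-P_a)P_{a-1}\cdots P_1t,$$
so that $t-\bar t=t_1+\cdots+t_d$. Let $u_a$ be the partial sum of $t_a$ in its $a$th variable, taken from $1$ to $x_a$. Since $t_a$ is orthogonal to affine functions of $x_a$,
\begin{equation}\label{u}
u_a=0\ \mbox{ for } x_a\in\{0,N\},\qquad \sum_{x_a=1}^{N-1}u_a=0 .
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\max_{x_a}u_a^2\le N\sum_{x_a}t_a^2 .
\end{equation}

Consider the grid $[N]^{d+1}$, with points $(x_0,x)$. Along the edge that increases $x_a$ by one, send the amount $\Phi_a$, where
$$\Phi_0=c_{x_0}\,(t-\bar t)(x),\qquad \Phi_a=-(c_{x_0}-c_{x_0-1})\,u_a(x)\quad(1\le a\le d).$$
The net outflow at each point is $(c_{x_0}-c_{x_0-1})(t-\bar t-\sum_a t_a)=0$. By (\ref{cs}), the sum of $\Phi^2$ over all edges is $O(|t|^2/N)$.

Every slice $x_a=j$ of $t$, and hence of $t_a$, has norm $O(\|t\|_*/\sqrt N)$. Summing from the nearer end, we see that the slice $x_a=i$ of $u_a$ has norm $O(\min(i,N-i)\|t\|_*/\sqrt N)$. Since also $|t|\le\|t\|_*$,
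\begin{equation}\label{slice}
\mbox{the slice $x_a=i$ of $\Phi_a$ has norm } O(c_i\|t\|_*)\qquad(0\le a\le d).
\end{equation}

{\bf 2.} Call a grid edge irregular if one of its ends has two equal coordinates. We claim that
\begin{equation}\label{irr}
\sum_{\rm irregular}\Phi^2=O(|t|^2/N^2).
\end{equation}
Suppose first that the coincidence involves the moving coordinate. Given the other coordinates, it has at most $2d$ possible values. The bound then follows from $c_i=O(1/N)$ in direction $0$, and from (\ref{cs}) in the other directions.

Now suppose that two fixed coordinates coincide, say $x_b=x_{b'}$ with $b<b'$. If an array is affine in $x_b$, then a fraction $O(1/N)$ of its squared norm lies on $x_b=x_{b'}$. This settles direction $0$, because $t$ vanishes there and $\bar t$ is affine. In a direction $a\ge1$ there are three cases. If $b=0$, the contribution is $O(N^{-4}|u_a|^2)=O(|t|^2/N^2)$. If $0<b<a$, then $t_a$ is affine in $x_b$, and (\ref{cs}) gives $O(N^{-3}\cdot N^2\cdot|t|^2/N)$. If $b>a$, then $t_a$ and $u_a$ vanish on $x_b=x_{b'}$. This proves (\ref{irr}).

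{\bf 3.} Form a graph on the $(d+1)$-subsets of $[N]$, with edges $S\cup\{i\}\to S\cup\{i+1\}$ for $i,i+1\notin S$. A flow with values $f_i(S)$ on these edges defines the weighting $f_i=\sum_S f_i(S)\eta_S$. The coefficients of $\sum_i f_i(\eta_i-\eta_{i+1})$ are the net outflows. Hence a flow without sources or sinks defines a circulation.

Map a grid point with sorted coordinates $y_0\le\cdots\le y_d$ to the set with elements
$$z_a=\min\Bigl(\max_{b\le a}\,(y_b+a-b),\ N-d+a\Bigr),\qquad 0\le a\le d.$$
These increase strictly, they satisfy $|z_a-y_a|\le d$, and they equal the $y_a$ if the latter are distinct. When one coordinate rises from $i$ to $i+1$, each $z_a$ either stays fixed or rises by one from a value in $[i,i+d]$. Making these moves from right to left turns the grid edge into a route of at most $d+1$ edges. A regular edge becomes the corresponding single edge, and each edge of the graph lies on $O(1)$ routes.

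Sending $\Phi$ along these routes gives a circulation $f$. The required bound on $\|f_i\|$ follows from (\ref{slice}), since $c_j\le Cc_i$ when $|i-j|\le d$ and $0<i<N$. Also $\sum_i\|f_i\|^2=O(|t|^2/N)$.

{\bf 4.} A given monomial arises in only $O(1)$ ways in $\sum_i f_i\chi_i$, because it must contain $\eta_i$ or $\eta_{i+1}$. Thus $\|Tf-\sum_if_i\|=O(|t|/\sqrt N)$.

Next, multiply the flow on each grid edge by the monomial of its $d$ fixed coordinates, or by $0$ if these are not distinct, and add. By (\ref{u}) and $\sum c_i=1$, the result is $t-t'$, where
$$t'=\sum_{x_1,\ldots,x_d\ {\rm distinct}}\bar t(x)\,\eta_{x_1}\cdots\eta_{x_d}.$$
This sum differs from $\sum_if_i$ only through irregular edges, and $O(N)$ edges contribute to each monomial. By (\ref{irr}) and Cauchy--Schwarz, $\|t-t'-\sum_if_i\|=O(|t|/\sqrt N)$.

It remains to approximate $t'$. It is a combination, with coefficients $O(|t|)$, of the sums
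$$N^{-d/2}\sum_{x_1,\ldots,x_d\ {\rm distinct}}\ \prod_a e_a(x_a)\eta_{x_a},\qquad e_a\in\{1,e\}.$$
Inclusion--exclusion over the partitions of $[d]$ expresses such a sum through products of factors $N^{-|E|/2}\sum_i\prod_{a\in E}e_a(i)\eta_i$, one for each block $E$. A block of size one gives $Z_0$ or $Z_1$, whose moments are bounded. A block of size two gives a bounded constant plus an error that is $O(N^{-1/2})$ in every fixed $L^p$. A larger block gives $O(N^{-1/2})$. H\"older's inequality now yields $\pi$. \hfill$\Box$\bigskip

We return to paths with exactly $n$ letters $Y$. Since $U-\mu$ is the centred sum of the ranks of the $Y$'s, Hoeffding (1963) gives $\PP(|U-\mu|\ge u)\le2\exp(-2u^2/(nN^2))$. Hence we can fix $B$ such that all but $O(N^{-K}M)$ paths have $U$ strictly between the two ends of the {\bf window}
$$J=\{k: |k-\mu|\le B\sigma\sqrt{\log N}\}.$$

\begin{lem}\label{couple}
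The following hold uniformly for layers in the window.

{\bf 1.} The numbers $\delta_k=\log(r_k/r_{k+1})$ satisfy $\delta_{k+1}-\delta_k=(1+o(1))/\sigma^2$.

{\bf 2.} The uniform distributions on layers $k$ and $k+1$ have a coupling $\nu_k=\nu_k'+\nu_k''$, where the measure $\nu_k'$ is supported on edges and has atoms at most $C/(Nr_k)$, and the measure $\nu_k''$ has total mass $O(N^{-K})$.
\end{lem}

Estimates like part~1 can also be obtained from local limit expansions (cf.\ Canfield, Janson and Zeilberger (2011)). Here it is a by-product of the proof of part~2.\medskip

{\em Proof}: Fix $K'$ large in terms of $K$ and $B$. The weighting $c=(c_i)$ has $Tc=1+t$ with $t=\sum c_i\chi_i$, and both $\|t\|$ and $\|t\|_*$ are $O(N^{-1/2})$. Apply Lemma~\ref{correct} to the homogeneous parts of $t$, subtract the resulting circulations from $c$, and repeat with the remainder. Constant terms are absorbed into $\pi$. Each round gains a factor $N^{-1/2}$, so every later remainder also has $\|\cdot\|_*=O(N^{-1/2})$. After boundedly many rounds we have a weighting $f$ of bounded degree, with $f-c$ a circulation, such that
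$$\|f_i-c_i\|=O(c_iN^{-1/2}),\qquad \|Tf-1-\Pi(Z_0,Z_1)\|\le N^{-2K'}.$$
Here $\Pi$ has bounded degree and coefficients $O(N^{-1/2})$.

For polynomials of bounded degree in the $\eta_i$, each fixed $L^p$ norm is at most a constant times the $L^2$ norm (O'Donnell (2014, Chapter~10)). The event $\sum\xi_i=n$ has probability at least $1/(N+1)$. By Markov's inequality, all but $O(N^{-K'}M)$ paths are therefore good, in the sense that
$$|f_i-c_i|\le c_i/2\ \mbox{ for all } i,\qquad |Tf-1-\Pi(Z_0,Z_1)|\le N^{-K'}.$$
Give weight zero to each edge that violates the first inequality; this affects no good path. Then divide all weights by $s^2$. They now lie in $[0,C/N]$.

On layer $k$ we have $Z_0=0$ and $Z_1=(k-\mu)/(sN^{3/2})$. Write $\Pi_k$ for the value of $\Pi$ there. Summation by parts gives
$$s^{-2}\sum_i c_i(\xi_i-\xi_{i+1})=-\kappa(k-\mu),\qquad \kappa=\frac{N}{(N-1)\sigma^2},$$
and adding a circulation does not change this sum. Hence the upward and downward edges at a good path of layer $k$ have total weights $a_k+O(N^{-K'})$ and $b_k+O(N^{-K'})$, where
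$$a_k=1+\Pi_k-\kappa(k-\mu)/2,\qquad b_k=1+\Pi_k+\kappa(k-\mu)/2 .$$
At the other paths these totals are bounded. Adding the weights between two layers of the window in two ways gives
\begin{equation}\label{balance}
r_ka_k=r_{k+1}b_{k+1}+O(N^{-K'}M).
\end{equation}

{\bf 1.} Regard $k$ as a real variable. In the window, the $j$th derivative of $\Pi_k$ is $O(N^{-1/3}\sigma^{-j})$ for $j=0,1,2$. It follows that $\log(b_{k+1}/a_k)$ has absolute value at most $2B\sqrt{\log N}/\sigma$ and derivative $(1+o(1))/\sigma^2$. By Chebyshev's inequality, some layer within $2\sigma$ of $\mu$ has $r_k\ge M/(C\sigma)$. Starting there, induction with (\ref{balance}) gives $|\delta_k|\le3B\sqrt{\log N}/\sigma$ and $r_k\ge N^{-6B^2-2}M$ throughout $J$. For large $K'$ we conclude that $\delta_k=\log(b_{k+1}/a_k)+o(\sigma^{-2})$, which proves the claim.

{\bf 2.} Divide the weights between layers $k$ and $k+1$ by $r_ka_k$. By (\ref{balance}), both marginals of the resulting measure are within $O(N^{-K'}M/r_k)=O(N^{-K})$ of uniform in total variation. Scale down the rows with sum above $1/r_k$, and then the columns with sum above $1/r_{k+1}$. This gives $\nu_k'$. For $\nu_k''$, take any coupling of the two remaining deficits. \hfill$\Box$\bigskip

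Part~1 and the symmetry $r_k=r_{mn-k}$ imply that, in the window,
\begin{equation}\label{delta}
\delta_k=(1+o(1))\,(k+\tfrac12-\mu)/\sigma^2 .
\end{equation}
Thus $r_k$ decreases away from the middle of $J$, and the layers of $J$ beyond layer $k$, seen from the middle, contain $O(\sigma r_k)$ paths. Moreover, $r_k=O(M/\sigma)$ for all $k$, and $r_k$ has exactly this order when $k-\mu=O(\sigma)$.

Now let $\beta_0,\ldots,\beta_{mn}$ be real numbers with $|\beta_k|\le A/\sigma$. For a path $v$ we write $\beta_v$ for $\beta_{U(v)}$, and similarly for other quantities indexed by layers. The {\bf mass} of a dominance test $R$ is $\exp(-\sum_{v\in R}\beta_v)$. The family $\cW_k$ has total mass $\exp(g_k)$, where
$$g_k=r_k\lambda_k-\sum_{j>k}\beta_jr_j,\qquad \lambda_k=\log(1+e^{-\beta_k}).$$
Put $g=\max_kg_k$.

We shall label paths by $0$, $1$ or $*$, according to whether they are probably outside $R$, probably inside $R$, or undecided. In layer $k$ these labels have the values
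$$V_k(0)=0,\qquad V_k(1)=-\beta_k,\qquad V_k(*)=\lambda_k .$$
An ordered pair of labels $(L,L')$ is a {\bf jump} if it equals $(0,1)$, and a {\bf clash} if $L\ne0$ and $L'\ne1$.

\begin{lem}\label{labels}
For every sequence of labels $(L_k)_{k\in J}$,
$$\sum_{k\in J}r_kV_k(L_k)\le g-\frac12\sum_{(L_k,L_{k+1})\ {\rm jump}}r_k
+C\sum_{(L_k,L_{k+1})\ {\rm clash}}r_k+O(N^{-K}M).$$
\end{lem}

{\em Proof}: At a cost of $O(N^{-K}M)$, we may assume that the first label is $0$ and the last is $1$. Cut the sequence at every clash. No piece begins with $1$ or ends with $0$, and inside a piece a nonzero label is followed by $1$. Hence a piece is either $0\cdots0*1\cdots1$, where the two runs may be empty, or $0\cdots01\cdots1$ with exactly one jump.

Consider a piece that does not contain the index $\lfloor\mu\rfloor$. It has a clash, say at $k$, on the side facing the middle. Its layers have size at most $r_k$ each and $O(\sigma r_k)$ in total. Since $|\beta_j|\le A/\sigma$, both its value and its jump term are $O(r_k)$. We charge them to that clash.

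Now consider the remaining piece, and let $k$ be its last index. Up to the error $\sum_{i>k}\beta_ir_i=O(r_k+N^{-K}M)$, its value is $g_j$ if it has a $*$ at $j$, and $g_j-r_j\lambda_j$ if it has a jump at $j$. Either there is a clash at $k$, or $k$ is the end of the window. Since $\lambda_j>1/2$, the lemma follows. \hfill$\Box$

\begin{lem}\label{free}
If $|\beta_k|\le A/\sigma$ for all $k$, then the total mass $\Xi$ of all dominance tests satisfies
$$g\le\log\Xi\le g+O(N^{-K}M).$$
\end{lem}

{\em Proof}: The lower bound is clear. Since $K$ is arbitrary, it suffices to prove the upper bound with an error $N^{-K}M(\log N)^{O(1)}$. We denote any such error by $\cal E$. Take $J$ and $\nu_k$ from Lemma~\ref{couple}, applied with exponent $2K+1$. We shall use the elementary bound
\begin{equation}\label{h}
h(q)\le Cq\log N+N^{-K}\qquad(0\le q\le1).
\end{equation}

{\bf 1.} {\em Revealing a random test.} Choose $R$ with probability proportional to its mass, and let $I_v$ indicate that $v\in R$. Give the paths independent uniform times in $[0,1]$, independent of $R$, and reveal $I_v$ at the time of $v$. Let $\cF_p^{v}$ record which paths other than $v$ are revealed by time $p$, together with their indicators. Define $\cF_p^{vw}$ in the same way, omitting both $v$ and $w$. With $H$ denoting entropy, put
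$$\varphi(p)=\sum_v\bigl(H(I_v\mid\cF_p^v)-\beta_v\EE I_v\bigr).$$
The chain rule, applied in the order of the times, gives
\begin{equation}\label{area}
\log\Xi=H(R)-\sum_v\beta_v\EE I_v=\int_0^1\varphi(p)\,dp .
\end{equation}
Let $\iota_{vw}$ be the conditional mutual information of $I_v$ and $I_w$ given $\cF_p^{vw}$. Differentiating with respect to the revealing probability of each $w$ gives $-\varphi'(p)=\sum_{v\ne w}\iota_{vw}$. Thus $\varphi$ is nonincreasing, and clearly $\varphi(0)-\varphi(1)\le M$.

Put $p_0=N^{-K}$, $p_1=2N^{-1/2}$ and
$$x=\varphi(p_0)-\varphi(p_1)\in[0,M],\qquad y=g-\varphi(p_1).$$
By the mean value theorem, we can fix $p\in(p_1/2,p_1)$ such that
\begin{equation}\label{mvt}
\sum_{v\ne w}\iota_{vw}\le\sqrt N\,x .
\end{equation}
Let $q_v=\EE(I_v\mid\cF_p^v)$ and $\varepsilon=1/100$. Give $v$ the label $L_v=0$ if $q_v<\varepsilon$, the label $L_v=1$ if $q_v>1-\varepsilon$, and the label $L_v=*$ otherwise.

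For $v\ne w$, let $a$, $b$ and $\gamma$ be the conditional means and covariance of $I_v$ and $I_w$ given $\cF_p^{vw}$. Revealing $I_w$ changes $a$ by $2|\gamma|$ on average. Thus $\EE|q_v-a|$, and likewise $\EE|q_w-b|$, is at most $2\EE|\gamma|$. By Pinsker's inequality,
\begin{equation}\label{cov}
|\EE(I_v-q_v)(I_w-q_w)|\le5\EE|\gamma|\le5\sqrt{\iota_{vw}} .
\end{equation}
If an edge leads from $v$ up to $w$, then $I_v\le I_w$, and so $\gamma=a(1-b)$. The conditional joint law then misses a point to which the product of its marginals gives probability $\gamma$. Hence $\iota_{vw}\ge-\EE\log(1-\gamma)\ge\EE\gamma$, and
\begin{equation}\label{edge}
\EE\,q_v(1-q_w)\le5\EE\gamma\le5\iota_{vw}.
\end{equation}

We measure defects by
$$D=\sum_kr_k\,\EE\,q_v(1-q_w),\qquad \Lambda=\sum_kr_k\,\PP\bigl((L_v,L_w)\mbox{ is a jump}\bigr).$$
Here $k,k+1\in J$, and in the $k$th term $(v,w)$ is drawn from $\nu_k$ independently of everything else. The corresponding sum for clashes is at most $D/\varepsilon^2$. Lemma~\ref{couple}, (\ref{mvt}) and (\ref{edge}) give
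\begin{equation}\label{D}
D\le Cx/\sqrt N+{\cal E}.
\end{equation}

{\bf 2.} {\em Jumps cost entropy.} Join the couplings $\nu_k$ into a Markov chain with one path in each layer of $J$. Apply Lemma~\ref{labels} to the labels along this chain, and average. Since each member of the chain is uniform on its layer,
\begin{equation}\label{val}
\sum_v\EE V_v(L_v)\le g-\Lambda/2+CD+{\cal E}.
\end{equation}
Put $\tilde q_v=\min(q_v,1-q_v)$ if $L_v\ne*$, and $\tilde q_v=0$ otherwise. Since $\max_q(h(q)-\beta_vq)=\lambda_v$, we have
$$h(q_v)-\beta_vq_v\le V_v(L_v)+h(\tilde q_v)+|\beta_v|\tilde q_v .$$

To sum the last two terms, pair a path $v$ labelled $0$ with a path $w$ in the next layer according to $\nu_k$. If $L_w=1$, the pair is a jump, and the two terms are at most $h(\varepsilon)+o(1)<0.06$. Otherwise $\tilde q_v\le q_v(1-q_w)/\varepsilon$, and we use (\ref{h}). Paths labelled $1$ are paired with the previous layer in the same way, using $r_{k+1}/r_k\to1$. Together with (\ref{val}), this yields
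\begin{equation}\label{late}
\varphi(p)\le g-\Lambda/3+CD\log N+{\cal E}.
\end{equation}
The same pairing shows that
\begin{equation}\label{tilde}
\sum_v\EE\tilde q_v\le C(D+\Lambda)+{\cal E}.
\end{equation}

{\bf 3.} {\em Away from defects, the labels are known at time $p_0$.} For $k,k+1\in J$, let $Q$ be the transition matrix on layer $k$ obtained by moving up and then down according to $\nu_k$, and doing so $\ell=K+1$ times. We combine these into one block diagonal matrix $Q$, which is symmetric and stochastic. We claim that
\begin{equation}\label{HS}
\sum_{v,w}Q(v,w)^2={\rm tr}\,Q^2=O(N^{-2K-1}M).
\end{equation}
The trace is a sum of return probabilities after $4\ell$ steps. Walks that use some $\nu_k''$ contribute $O(N^{-2K-1}M)$. Every other walk has probability at most $(C/N)^{4\ell}$, and is determined by its start and the positions of its edges. The sum $\xi_1+\cdots+\xi_i$ changes only along edges at $i$, and then by $\pm1$. So a closed walk uses each position an even number of times, which leaves $O(N^{2\ell})$ sequences of positions. This proves (\ref{HS}).

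If $(L_v,L_w)$ is neither a jump nor a clash, then $L_v=0$ exactly when $L_w\ne1$. Hence moving up and then down along two such pairs preserves whether the label is $0$. Let $\psi_v$ be $(Q\tilde q)_v$ plus the $Q(v,\cdot)$-probability of those $w$ for which exactly one of $L_v$, $L_w$ is $0$. From a uniform start, every step of the walk has law $\nu_k$. With (\ref{tilde}), this gives
$$\sum_v\EE\psi_v\le C(D+\Lambda)+{\cal E}.$$
Suppose that $\psi_v<\varepsilon/3$. Then $(Qq)_v<\varepsilon/3$ if $L_v=0$, and $(Qq)_v>2\varepsilon/3$ if $L_v\ne0$.

We estimate $(Qq)_v$ by
$$\zeta_v=p_0^{-1}\sum Q(v,w)I_w,$$
the sum being over the paths $w\ne v$ revealed by time $p_0$. Conditioning on $R$ and using (\ref{HS}), we get
$$\sum_v\EE\bigl(\zeta_v-(QI)_v\bigr)^2\le p_0^{-1}\,{\rm tr}\,Q^2\le{\cal E}.$$
By (\ref{cov}), Cauchy--Schwarz, (\ref{mvt}) and ${\rm tr}\,Q^4\le{\rm tr}\,Q^2$,
$$\sum_v\EE\bigl((QI)_v-(Qq)_v\bigr)^2\le{\rm tr}\,Q^2+5\,({\rm tr}\,Q^4)^{1/2}\Bigl(\sum_{v\ne w}\iota_{vw}\Bigr)^{1/2}\le{\cal E}.$$
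By Markov's inequality, guessing that $L_v=0$ exactly when $\zeta_v<\varepsilon/2$ makes at most $C(D+\Lambda)+{\cal E}$ expected errors. The same argument, moving first down and then up and replacing $I,q$ by $1-I,1-q$, guesses whether $L_v=1$. Outside the interior of the window we guess arbitrarily. We obtain $\cF_{p_0}^v$-measurable labels $\hat L_v$ with
\begin{equation}\label{guess}
\sum_v\PP(\hat L_v\ne L_v)\le C(D+\Lambda)+{\cal E}.
\end{equation}

Let $\omega_v$ indicate that $L_v\ne*$ and $I_v\ne L_v$, so that $\EE\omega_v=\EE\tilde q_v$. Then
$$H(I_v\mid\cF_{p_0}^v)\le H(L_v,\omega_v\mid\hat L_v)+H(I_v\mid L_v,\omega_v).$$
By Fano's inequality, (\ref{h}), (\ref{tilde}) and (\ref{guess}), the first terms on the right sum to at most $C(D+\Lambda)\log N+{\cal E}$. The pair $(L_v,\omega_v)$ determines $I_v$ unless $L_v=*$, so
$$H(I_v\mid L_v,\omega_v)-\beta_v\EE I_v\le\EE V_v(L_v)+|\beta_v|\,\EE\omega_v .$$
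Using (\ref{val}) again, we conclude that
\begin{equation}\label{early}
\varphi(p_0)\le g+C(D+\Lambda)\log N+{\cal E}.
\end{equation}

{\bf 4.} {\em Balancing the two bounds.} Since $\varphi(p)\ge\varphi(p_1)$, inequality (\ref{late}) gives $\Lambda\le3y+CD\log N+{\cal E}$. Substitute this and (\ref{D}) into (\ref{early}), noting that $\varphi(p_0)-g=x-y$. The result is
$$x\le(1+C\log N)\,y+O\bigl(x(\log N)^2/\sqrt N\bigr)+{\cal E}.$$
Thus $y\ge x/(C\log N)-{\cal E}$. Finally, (\ref{area}) gives
$$\log\Xi\le\varphi(p_1)+p_1x+p_0M\le g-\frac{x}{C\log N}+\frac{2x}{\sqrt N}+{\cal E}\le g+{\cal E}.$$
This completes the proof. \hfill$\Box$\bigskip

For an integer $k$ with $\mu\le k\le\mu+A\sigma$, define $\theta_k\in(0,1)$ and the {\bf balanced level} $\alpha_k$ by
\begin{equation}\label{theta}
\frac{\log\theta_k}{\log(1-\theta_k)}=\sqrt{\frac{r_{k-1}}{r_{k+1}}},\qquad
\alpha_k=\PP(U>k)+\theta_k\,\PP(U=k),
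\end{equation}
where the probabilities are taken under the null hypothesis. By (\ref{delta}), $0\le1/2-\theta_k=O(N^{-3/2})$. So $\alpha_k$ lies almost halfway between two consecutive natural significance levels of the Wilcoxon test.

We can now count dominance tests and describe the typical one.

\begin{thm}
Fix $A$ and $K$, and let $N\to\infty$ with $1/A\le m/n\le A$. In parts 1, 2 and 5, let $\mu\le k\le\mu+A\sigma$.
\begin{enumerate}
\item[\bf 1.] The logarithm of the number of dominance tests of level $\alpha_k$ is $r_kh(\theta_k)(1+O(N^{-K}))$. Almost all of them satisfy $\Delta_k(R)\le N^{-K}M$. That is, outside an event of null probability $N^{-K}$, they reject when $U>k$ and accept when $U<k$.
\item[\bf 2.] Let $\PP_1$ be any distribution on paths with $M\sum_v\PP_1(v)^2\le N^A$. Almost all dominance tests of level $\alpha_k$ have power within $N^{-K}$ of that of the randomized Wilcoxon test:
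$$\bigl|\PP_1(R)-\PP_1(U>k)-\theta_k\PP_1(U=k)\bigr|\le N^{-K}.$$
\item[\bf 3.] Let $1/A\le\alpha\le1/2$, and let $\{U\ge k\}$ be the largest Wilcoxon region of level $\alpha$. The number of dominance tests of level $\alpha$ is $2^{r_k(1+O(N^{-3/2}))}$. Almost all of them differ from $\{U\ge k\}$ on an event of null probability $O(N^{-3/4})$.
\item[\bf 4.] The number of all dominance tests, or of order ideals in $L(m,n)$, is $2^{r(1+O(N^{-K}))}$, where $r=r_{\lfloor\mu\rfloor}$. Almost all of them reject when $U\ge\mu+1$ and accept when $U\le\mu-1$, with at most $N^{-K}M$ exceptional paths.
\item[\bf 5.] Consider the nested families $R_k\supseteq R_{k+1}$ of dominance tests, indexed by $\mu\le k\le\mu+A\sigma$, in which $R_k$ has level $\alpha_k$. Almost all of them satisfy $\Delta_k(R_k)\le N^{-K}M$ for all these $k$ simultaneously.
\end{enumerate}
\end{thm}

{\em Proof}: Call a quantity negligible if it is $O(N^{-K'}M)$ for every fixed $K'$, and denote such quantities by $\cal N$. We begin with an inequality used in parts 1 and 3.

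Let $k\ge\mu$ with $k-\mu=O(\sigma)$, and put $\beta=\log((1-\theta_k)/\theta_k)$, so that $0\le\beta=O(1/\sigma)$. Let $g_j$ refer to the constant sequence $\beta_j=\beta$. For this sequence $\lambda=-\log(1-\theta_k)$ and $\lambda+\beta=-\log\theta_k$. Then
\begin{equation}\label{legendre}
g_k+\beta\alpha_kM=r_kh(\theta_k),
\end{equation}
and (\ref{theta}) gives
$$g_j-g_{j+1}=\lambda r_j-(\lambda+\beta)r_{j+1}
=\lambda r_{j+1}\bigl(e^{\delta_j}-e^{(\delta_{k-1}+\delta_k)/2}\bigr).$$
By Lemma~\ref{couple}, the last factor is $(1+o(1))(j-k+\frac12)/\sigma^2$ in the window. Outside the window, $g_j$ varies by $O(N^{-K}M)$ on each side. Therefore, for all $j$,
$$g_k-g_j\ge\frac{M}{\sigma}\cdot\frac{i^2}{C\sigma^2},\qquad i=\min(|j-k|,\sigma).$$
On the other hand, every $R\in\cW_j$ has $\Delta_k(R)\le CiM/\sigma$.

For $0\le\tau\le1/\sigma$, apply Lemma~\ref{free} to the sequence $\beta+\tau\,{\rm sign}(j-k)$, enlarging $A$ if necessary. The mass of $R$ is then a constant multiple of $\exp(-\beta|R|+\tau\Delta_k(R))$. The lemma compares the total mass with the largest mass of a family $\cW_j$, so
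\begin{equation}\label{key}
\log\sum_Re^{-\beta|R|+\tau\Delta_k(R)}\le g_k+\frac M\sigma\,
\max_{i\in\{0\}\cup[1,\sigma]}\Bigl(C\tau i-\frac{i^2}{C\sigma^2}\Bigr)+{\cal N}.
\end{equation}

{\bf 1.} Take $\tau=1/(C\sigma)^2$, so that the maximum in (\ref{key}) is $0$. By (\ref{legendre}), for $u\ge0$ the number of tests of level $\alpha_k$ with $\Delta_k(R)\ge u$ is at most
$$\exp\bigl(r_kh(\theta_k)-\tau u+{\cal N}\bigr).$$
The family $\cW_k$ alone contains at least
\begin{equation}\label{lower}
\binom{r_k}{\lfloor\theta_kr_k\rfloor}=\exp\bigl(r_kh(\theta_k)-O(N)\bigr)
\end{equation}
tests of this level. Now take $u=0$ for the count, and $u=N^{-K}M$ for the discrepancy.

{\bf 2.} By part~1, we may restrict attention to tests with $\Delta_k(R)\le u=N^{-2K-A-2}M$. By Cauchy--Schwarz, the paths counted by $\Delta_k(R)$ change the power by at most $N^{-K-1}$. They can be chosen in $\exp(O(u\log N))$ ways.

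The test is then determined by its intersection $S$ with layer $k$, and $|S|\le\theta_kr_k+u$. Select the paths of this layer independently with probability $\theta_k$. Each such $S$ has probability at least $\exp(-r_kh(\theta_k)-\beta u)$. By Hoeffding's inequality, the event $|\PP_1(S)-\theta_k\PP_1(U=k)|>N^{-K}/2$ has probability at most $2\exp(-N^2u/2)$. Hence the number of these tests that violate the claim is at most
$$\exp\bigl(r_kh(\theta_k)-N^2u/2+O(u\log N)\bigr).$$
Comparison with (\ref{lower}) proves the claim.

{\bf 3.} Here $k>\mu$ by symmetry, and $k-\mu=O(\sigma)$ by Chebyshev's inequality. All $2^{r_k}$ members of $\cW_k$ have level $\alpha$. Since $(\alpha-\alpha_k)M\le r_{k-1}+r_k$, equation (\ref{legendre}) gives
$$g_k+\beta\alpha M\le r_k\log2+O(M/\sigma^2).$$
Take $\tau=\sigma^{-3/2}$, so that the maximum in (\ref{key}) is $O(1/\sigma)$. The number of tests of level $\alpha$ with $\Delta_k(R)\ge u$ is then at most
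$$2^{r_k}\exp\bigl(CM/\sigma^2-u\sigma^{-3/2}\bigr).$$
Taking $u=0$ gives the count. Taking $u=(C+1)M/\sqrt\sigma$ gives the second claim, because $R$ differs from $\{U\ge k\}$ in at most $\Delta_k(R)+r_k$ paths.

{\bf 4.} The count is Lemma~\ref{free} with all $\beta_j=0$. For the second claim, apply the lemma with $\beta_j=\tau$ for $j\ge\mu+1$, with $\beta_j=-\tau$ for $j\le\mu-1$, and with $\beta_j=0$ otherwise. The mass of a test with $u$ exceptional paths is then a constant multiple of $e^{\tau u}$.

If $|j-\mu|<1$, the members of $\cW_j$ have no exceptional paths. Otherwise they have at most $CiM/\sigma$ of them, where $i=\min(|j-\mu|,\sigma)$, while (\ref{delta}) gives $r-r_j\ge Mi^2/(C\sigma^3)$. If $\tau$ is a small constant times $\sigma^{-2}$, it follows that at most $2^r\exp(-\tau u+{\cal N})$ tests have $u$ or more exceptional paths. Take $u=N^{-K}M$.

{\bf 5.} Members of different families $\cW_k$ are automatically nested. So the number of nested families is at least the product of the numbers (\ref{lower}). By part~1, dropping the requirement of nesting gives at most $e^{\cal N}$ times this product, since there are only $O(\sigma)$ values of $k$. Among these unrestricted families, part~1 bounds the fraction that violate the claim by $O(\sigma)\exp(-M/N^C)$. The factor $e^{\cal N}$ does not affect a bound of this form. \hfill$\Box$\bigskip

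Part~2 applies to the usual local alternatives, because $M\sum_v\PP_1(v)^2\le(\int(dG/dF)^2\,dF)^n$. For example, this is bounded for logistic shifts of order $N^{-1/2}$, and for the Lehmann alternatives $G=F^{1+a/\sqrt N}$ with $a>0$ fixed.

The theorem also makes Narayana's observation precise. The Wilcoxon test is the locally most powerful rank test against logistic shifts, and it is asymptotically most powerful against them. Against Lehmann alternatives, its Pitman efficiency relative to the Savage test is $3/4$ (see H\'ajek and \v Sid\'ak (1967)). By part~3 and contiguity, for comparable sample sizes almost all dominance tests of a fixed level $\alpha\le1/2$ have the same limiting local power as the Wilcoxon test. Thus they do approximate an MPR test, namely the one for logistic shifts. Against Lehmann alternatives, they lose a quarter of the observations.

{\bf Remark.} Agreement to all orders is proved only at the balanced levels and for the unrestricted class. We do not know whether the rate $N^{-3/4}$ in part~3 can be improved at the remaining levels. The proofs also require $m/n$ to stay bounded away from $0$ and $\infty$.

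\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Ashikhmin, A., Kramer, G. and ten Brink, S. (2004). Extrinsic information transfer functions: model and erasure channel properties. {\em IEEE Trans. Inform. Theory} 50.
\item Canfield, E. R., Janson, S. and Zeilberger, D. (2011). The Mahonian probability distribution on words is asymptotically normal. {\em Adv. Appl. Math.} 46.
\item Di Bucchianico, A. and Loeb, D. E. (1995). Dominance refinements of the Smirnov two-sample test. arXiv preprint.
\item Falgas-Ravry, V., R\"aty, E. and Tomon, I. (2023). Dedekind's problem in the hypergrid. arXiv:2310.12946.
\item H\'ajek, J. and \v Sid\'ak, Z. (1967). {\em Theory of Rank Tests}. Academic Press.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\em J. Amer. Statist. Assoc.} 58.
\item Jenssen, M., Park, J. and Sarantis, M. (2026). On the number of antichains in $\{0,1,2\}^n$. arXiv:2601.07650.
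\item Kahn, J. (2001). An entropy approach to the hard-core model on bipartite graphs. {\em Combin. Probab. Comput.} 10.
\item Kleitman, D. (1969). On Dedekind's problem: the number of monotone Boolean functions. {\em Proc. Amer. Math. Soc.} 21.
\item Klivans, C. and Reiner, V. (2008). Shifted set families, degree sequences, and plethysm. {\em Electron. J. Combin.} 15.
\item Korshunov, A. D. (1981). The number of monotone Boolean functions. {\em Problemy Kibernet.} 38.
\item Montanari, A. (2008). Estimating random variables from random sparse observations. {\em European Trans. Telecomm.} 19.
\item Narayana, T. V. (1979). {\em Lattice Path Combinatorics with Statistical Applications}. University of Toronto Press.
\item O'Donnell, R. (2014). {\em Analysis of Boolean Functions}. Cambridge University Press.
\item Pohoata, C. and Zakharov, D. (2024). On the number of high-dimensional partitions. {\em Proc. London Math. Soc.} 128.
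\item Proctor, R. A. (1982). Solution of two difficult combinatorial problems with linear algebra. {\em Amer. Math. Monthly} 89.
\item Sapozhenko, A. A. (1989). The number of antichains in ranked partially ordered sets. {\em Diskret. Mat.} 1.
\item Savage, I. R. (1956). Contributions to the theory of rank order statistics: the two-sample case. {\em Ann. Math. Statist.} 27.
\item Stanley, R. P. (1980). Weyl groups, the hard Lefschetz theorem, and the Sperner property. {\em SIAM J. Algebraic Discrete Methods} 1.
\item {\em The number of antichains in $[t]^n$}. Preprint, arXiv:2612.37176.
\item {\em Counting antichains in $[t]^n$ by flux, for large $t$}. Preprint, arXiv:2612.40703.
\end{list}

\end{document}
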